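# Nonlinear Acceleration at the Noise Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized nonlinear acceleration (RNA) is designed for converging sequences. In deep learning it is applied to iterates that fluctuate without converging, and there existing bounds guarantee no gain. We determine what it does to a stationary sequence. In high dimension its weights become deterministic, and we give an exact formula for the resulting mean squared error. This error decreases with the window length for every stationary sequence, with or without momentum. For stochastic gradient descent on least squares, and for reversible dynamics with nonnegative spectrum on non-convex losses, it is at most 6/5 times the error of the best affine combination of the same iterates. The constant is sharp and holds for every window length, condition number and noise level. For long windows the weights converge to a parabola, and a second small linear solve removes the factor 6/5. We also prove finite-dimensional bounds for the algorithm run on a single trajectory.

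## 1 Introduction

Extrapolation methods combine the last iterates of an algorithm, with weights chosen to make a residual small. Scieur, Oyallon, d'Aspremont and Bach [15] apply one such method, RNA [13], to neural networks. They use five checkpoints of stochastic gradient descent (SGD) and almost no regularization. The extrapolated networks are more accurate and their learning curves are smoother, which the authors attribute to a reduction of noise. Their theorem, however, concerns noiseless linear iterations.

With a constant learning rate, SGD typically settles into a stationary regime [4, 10], where no trend is left to extrapolate. We ask what RNA computes in this regime. It is not clear that the answer is useful: the weights can be large and negative, and they minimize the increments of the sequence rather than its distance to any point. Running RNA offline protects the original iterates, but gives no guarantee on the extrapolated one.

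Existing analyses treat noise as a perturbation of a converging sequence [14, 16]. The bound of [14, Proposition 5.2] contains a term at least of the order of the noise, and diverges as the regularization vanishes. Iterate averaging [11, 8] is recovered there only for infinite regularization. The survey [2] sees no apparent reason for extrapolation to help when SGD does not converge. The closest work is that of Ruth and Bindel [12], who compute ergodic averages by reduced rank extrapolation. They bound its residual on quasi-periodic orbits, and give no theorem for chaotic ones.

We show that RNA with negligible regularization is a nearly optimal way of removing noise. Let $V_N$ be its high-dimensional mean squared error with window $N$. Let $B_N$ be that of the best linear unbiased estimator (BLUE) of the stationary mean. We express $V_N$ exactly in terms of $B_1,\dots,B_{N+1}$ (Theorem 3.2). When correlations are mixtures of decaying exponentials, we deduce the sharp inequality

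$$B_N\le V_N<\tfrac65\,B_N\qquad\text{for all }N$$

(Theorem 3.3). Without this assumption, and with heavy-ball or Nesterov momentum, the error still decreases in $N$, at rate $1/N$ if the spectral density is bounded (Theorem 3.4). Theorem 3.5 describes long windows, and Theorem 4.1 treats the random weights computed in practice.

Several ingredients are classical. The link between the BLUE and orthogonal polynomials is in [6], our change of variable is that of [3], and reading a three-term recurrence as a random walk is due to [9]. For odd $N$, RNA turns out to be the conjugate gradient method for the second difference in time. Monotonicity along odd windows, and the correction (12) below, are then counterparts of results of Hestenes and Stiefel [7, Section 6]; see also [5]. Those results do not compare the Euclidean error with the best possible one up to an absolute constant, and the direct comparison costs a condition number. Finally, parabolic weights are known to be asymptotically efficient for estimating a mean when the spectral density has a double zero at the origin [17, 1], as it does for our residuals.

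## 2 Nonlinear Acceleration of Stationary Sequences

### 2.1 Setting

Let $(x_k)_{k\in\mathbb Z}$ be a weakly stationary sequence in $\mathbb R^d$ with mean $\bar x$, and write

$$\gamma(j)=\mathbb E\langle x_0-\bar x,\,x_j-\bar x\rangle,\qquad \Gamma_N=\big(\gamma(i-j)\big)_{1\le i,j\le N}.$$

We assume throughout that every $\Gamma_N$ is positive definite, which holds as soon as each step brings fresh noise. For SGD on a quadratic, $\bar x$ is the minimizer. In general it is the point that iterate averaging estimates [4].

For a momentum parameter $\beta\in[0,1)$, the residuals are

$$r_k=x_k-y_{k-1},\qquad y_k=x_k+\beta(x_k-x_{k-1}).$$

We study the offline algorithm of [15].

> **Algorithm 1** (RNA).
> **Input:** iterates $x_1,\dots,x_N$, residuals $R=[r_1,\dots,r_N]$, regularization $\lambda\ge0$.
> Solve $(R^TR+\lambda I)z=\mathbf 1$ and set $\hat c=z/\mathbf 1^Tz$.
> **Output:** $x_{\rm extr}=\sum_i\hat c_ix_i$.

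**Stochastic gradients.** For the heavy-ball and Nesterov methods with step $h$, the residual $r_k$ is $-h$ times the stochastic gradient. The case $\beta=0$ covers plain SGD observed at each step or at each epoch, since the epoch-averaged gradient used in [15] is then proportional to a difference of checkpoints. It also covers any other optimizer, if differences of checkpoints are used as residuals.

**Momentum.** The residuals are always increments of a stationary look-ahead sequence:

$$u_k=\frac{x_k-\beta x_{k-1}}{1-\beta},\qquad r_k=(1-\beta)(u_k-u_{k-1}).\tag{1}$$

If a momentum method is observed once per epoch, its averaged gradients are therefore proportional to increments of the look-ahead checkpoints. Our statements for $\beta=0$ then concern those checkpoints, and Theorem 3.5 also concerns the ordinary ones.

**High dimension.** Each entry of $R^TR$ is a sum over $d$ coordinates. We first replace this matrix by its mean $K=\mathbb E[R^TR]$ and take $\lambda=0$. Section 4 bounds the cost of doing so. Define the *population weights*, their error, and the error of the BLUE by

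$$c=\frac{K^{-1}\mathbf 1}{\mathbf 1^TK^{-1}\mathbf 1},\qquad V_N=\mathbb E\Big\|\sum_{i=1}^Nc_ix_i-\bar x\Big\|^2=c^T\Gamma_Nc,\qquad B_N=\min_{\mathbf 1^Ta=1}a^T\Gamma_Na.$$

The error of a single iterate is $V_1=B_1=\gamma(0)$. The error of uniform averaging is at least $B_N$.

### 2.2 From weights to polynomials

Take $\beta=0$. By Herglotz's theorem, $\gamma(j)=\int_{[0,\pi]}\cos(j\theta)\,d\tau(\theta)$ for a finite measure $\tau$. Let $\mu$ be the symmetric measure on $[-1,1]$ obtained by sending half of the mass at $\theta$ to each of the points $\xi=\pm\cos(\theta/2)$. Define

$$\langle F,F'\rangle_j=\int FF'\,(1-\xi^2)^j\,d\mu\quad(j=0,1,2),\qquad \Pi_N=\operatorname{span}\{\xi^{N-1},\xi^{N-3},\dots\},$$

where only nonnegative powers are included, so $\Pi_N=\{0\}$ for $N\le0$.

For $a\in\mathbb R^N$ and $t_i=i-\frac{N+1}2$, Chebyshev polynomials give

$$\sum_ia_i\cos(t_i\theta)=F\big(\cos\tfrac\theta2\big),\qquad \sum_ia_i\sin(t_i\theta)=\sin\tfrac\theta2\;\tilde F\big(\cos\tfrac\theta2\big).$$

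The map $a\mapsto(F,\tilde F)$ is a linear bijection onto $\Pi_N\times\Pi_{N-1}$, and $F(1)=\mathbf 1^Ta$. Differencing multiplies the spectral measure by $4\sin^2(\theta/2)$, so

$$a^T\Gamma_Na=\|F\|_0^2+\|\tilde F\|_1^2,\qquad a^TKa=4\big(\|F\|_1^2+\|\tilde F\|_2^2\big).\tag{2}$$

Since every $\Gamma_N$ is positive definite, $\mu$ has infinite support. The three forms are thus inner products on polynomials, and polynomials of opposite parity are orthogonal for each of them.

Under the constraint $\mathbf 1^Ta=1$, both expressions in (2) are minimized with $\tilde F=0$. Among $F\in\Pi_N$ with $F(1)=1$, let $Q_N$ minimize $\|F\|_0$ and let $P_N$ minimize $\|F\|_1$. These represent the BLUE and RNA respectively:

$$B_N=\|Q_N\|_0^2,\qquad V_N=\|P_N\|_0^2.$$

The condition $\tilde F=0$ means $c_i=c_{N+1-i}$. At the noise floor, RNA thus gives no preference to recent iterates.

## 3 Optimal Error Bounds

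We keep $\beta=0$ in Sections 3.1 and 3.2.

### 3.1 Exact error formula

We have $B_{k+1}\le\|\xi Q_k\|_0^2<B_k$, so for $k\geq 1$ we can define

$$w_k=\frac1{B_k-B_{k+1}},\qquad \pi_k=w_{k-1}+w_k,\qquad L_k=w_1+\dots+w_k,$$

with $w_0=L_0=0$. Let $I_N=\{N,N-2,\dots\}\cap[1,N]$, and note that $\sum_{k\in I_N}\pi_k=L_N$. The next lemma shows that RNA is a convex combination of the BLUEs on nested windows.

**Lemma 3.1.** *We have $\langle Q_j,Q_k\rangle_1=\delta_{jk}/\pi_k$, and*

$$\pi_k\,\xi Q_k=w_kQ_{k+1}+w_{k-1}Q_{k-1},\tag{3}$$

$$P_N=\frac1{L_N}\sum_{k\in I_N}\pi_kQ_k,\qquad \|P_N\|_1^2=\frac1{L_N},\tag{4}$$

$$L_{N+1}P_{N+1}=L_N\,\xi P_N+w_{N+1}Q_{N+1}.\tag{5}$$

*Proof.* The optimality condition for $Q_k$ reads

$$\langle Q_k,F\rangle_0=B_kF(1)\qquad\text{for all }F\in\Pi_k.\tag{6}$$

Applied to $(1-\xi^2)F$ with $F\in\Pi_{k-2}$, it gives $\langle Q_k,F\rangle_1=0$. Together with parity, this shows that the $Q_k$ are orthogonal for $\langle\cdot,\cdot\rangle_1$. In particular $(Q_k)_{k\in I_N}$ is a basis of $\Pi_N$.

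For $k=1$ we have $Q_1=1$ and $Q_2=\xi$, so (3) holds and $\|Q_1\|_1^2=B_1-B_2=1/\pi_1$. Now let $k\ge2$. The polynomial $\xi Q_k\in\Pi_{k+1}$ is $\langle\cdot,\cdot\rangle_1$-orthogonal to $\Pi_{k-3}$ and equals one at $\xi=1$. Hence $\xi Q_k=pQ_{k+1}+(1-p)Q_{k-1}$ for some $p$. By (6),

$$B_k=\langle Q_k,\xi Q_{k-1}\rangle_0=\langle\xi Q_k,Q_{k-1}\rangle_0=pB_{k+1}+(1-p)B_{k-1}.$$

This gives $p=w_k/\pi_k$, which is (3). Using (6) again,

$$\|Q_k\|_1^2=B_k-\|\xi Q_k\|_0^2=B_k-B_{k+1}-(1-p)^2(B_{k-1}-B_{k+1})=\frac1{\pi_k}.$$

In this basis, finding $P_N$ amounts to minimizing $\sum_{k\in I_N}f_k^2/\pi_k$ subject to $\sum f_k=1$, which gives (4). Finally, summing (3) over $k\in I_N$ yields

$$L_N\,\xi P_N=\sum_{j\in I_{N+1}}\pi_jQ_j-w_{N+1}Q_{N+1},$$

which is (5). ∎

**Theorem 3.2.** *For every stationary sequence and every $N\ge1$,*

$$V_N=B_N+\sum_{k=1}^{N-1}\frac{L_{k-1}L_k}{L_N^2}\,(B_k-B_{k+1}).\tag{7}$$

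*Moreover $V_N-B_N\to0$. In particular, $V_N\to0$ whenever uniform averages converge to $\bar x$ in mean square.*

*Proof.* By (6), every $F\in\Pi_k$ with $F(1)=1$ satisfies $\|F-Q_k\|_0^2=\|F\|_0^2-B_k$. Rewrite (5) as

$$L_{N+1}(P_{N+1}-Q_{N+1})=L_N(\xi P_N-Q_{N+1})$$

and take squared norms. Since $\|\xi P_N\|_0^2=V_N-1/L_N$ by (4), we get

$$\begin{aligned}L_{N+1}^2(V_{N+1}-B_{N+1})&=L_N^2\,(V_N-1/L_N-B_{N+1})\\&=L_N^2(V_N-B_N)+L_{N-1}L_N/w_N.\end{aligned}$$

Starting from $V_1=B_1$, this proves (7). The differences $B_k-B_{k+1}$ are summable and $L_N\ge N/B_1\to\infty$, so the sum in (7) tends to zero by dominated convergence. ∎

### 3.2 A sharp comparison with the best combination

We now assume that, for some finite nonnegative measure $\nu$,

$$\gamma(j)=\int_{[0,1]}\rho^{|j|}\,d\nu(\rho).\tag{P}$$

This holds in two standard situations.

**Linear mappings.** Suppose $\mathbb E[x_{k+1}-\bar x\mid x_k,x_{k-1},\dots]=G(x_k-\bar x)$, with $G$ symmetric and $0\preceq G\preceq I$. Then $\gamma(j)=\operatorname{tr}\big(G^{|j|}\operatorname{Cov}(x_0)\big)$, and diagonalizing $G$ gives (P). This includes stationary SGD on least squares, with independent samples and a step at most the inverse smoothness constant, observed at any fixed period. The noise may be multiplicative, and its covariance need not commute with $G$.

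**Reversible dynamics.** By the spectral theorem, (P) holds for every square-integrable stationary reversible Markov chain whose transition operator is positive semidefinite. Examples are any reversible chain observed at an even period, and the overdamped Langevin diffusion of a non-convex loss observed at regular times.

**Theorem 3.3.** *Under (P), we have $B_N\le V_N<\frac65B_N$ for every $N\ge1$. The constant $6/5$ cannot be lowered.*

*Proof.* Let $M_k=1/B_k$, $M_0=0$ and $e_k=M_{k+1}-M_k>0$. By Lemma A.1 in the appendix, $(e_k)_{k\ge0}$ is nonincreasing. Put $\Phi_k=M_kM_{k+1}M_{k+2}$. Since $w_k=M_kM_{k+1}/e_k$,

$$\frac{L_k-L_{k-1}}{\Phi_k-\Phi_{k-1}}=\frac1{e_k(e_{k-1}+e_k+e_{k+1})},$$

which is nondecreasing in $k$. As $L_0=\Phi_0=0$, the ratio $L_k/\Phi_k$ is a running weighted average of these numbers, so it is nondecreasing too. Therefore

$$\frac{L_k}{L_N}\le\frac{\Phi_k}{\Phi_N}\qquad(0\le k\le N).\tag{8}$$

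Inserting this in (7),

$$V_N-B_N\le\frac1{\Phi_N^2}\sum_{k=1}^{N-1}M_{k-1}M_kM_{k+1}M_{k+2}\,e_k.$$

Because $e_{k+1}\le e_{k-1}$, we have $M_{k-1}+M_{k+2}\le M_k+M_{k+1}$. The arithmetic-geometric mean inequality and the convexity of $s^4$ then bound the $k$-th term by

$$\Big(\frac{M_k+M_{k+1}}2\Big)^4e_k\le\int_{M_k}^{M_{k+1}}s^4\,ds.$$

Since $\Phi_N>M_N^3$, we conclude that

$$V_N-B_N\le\frac{M_N^5}{5\Phi_N^2}<\frac{B_N}5.$$

For uncorrelated iterates, (P) holds and $B_N=\gamma(0)/N$, while $NV_N\to\frac65\gamma(0)$ by Theorem 3.5 below. The constant is therefore sharp. ∎

Without (P), no constant works. Take $N=3$ and write $t=1-\xi^2$, so that the candidate polynomials are $1-at$. Let $\mu$ put mass $1$ on $t=\eta$ and mass $\eta^{5/2}$ on $t=1$, with $\eta$ small. RNA selects $a=\int t^2d\mu/\int t^3d\mu=\eta^{-1/2}$, so $V_3\ge(1-\sqrt\eta)^2$. The choice $a=1/\eta$ gives $B_3\le\sqrt\eta$. Adding a small enough white noise makes this example nondegenerate and keeps the ratio large.

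### 3.3 Momentum and general sequences

Momentum can make correlations oscillate, so (P) may fail. The extrapolated point nevertheless always improves on a single iterate. We normalize spectral densities so that the autocovariance at lag $j$ is $\frac1{2\pi}\int_{-\pi}^\pi e^{ij\theta}S(\theta)\,d\theta$.

We will use the parabolic weights

$$b_i=\frac{6\,i\,(N+1-i)}{N(N+1)(N+2)},\qquad i=1,\dots,N.$$

Let $Da$ be the vector of first differences of $a$ padded with a zero at each end, so that $Da$ has one more entry than $a$. Then $\mathbf 1^Tb=1$ and

$$D^TDb=\frac{12}{N(N+1)(N+2)}\,\mathbf 1,\qquad \|Db\|^2=\frac{12}{N(N+1)(N+2)}.\tag{9}$$

**Theorem 3.4.** *For every stationary sequence and every $\beta\in[0,1)$,*

$$\mathbb E\|x_0-\bar x\|^2=V_1>V_2>V_3>\cdots.$$

*If the sequence $(u_k)$ in (1) has a spectral density bounded by $\sigma^2$, then $V_N\le2\sigma^2/N$ for all $N$.*

*Proof.* In this proof, $\mu$, $P_N$, $Q_k$, $B_k$ and the derived quantities are those of $(u_k)$. By (1), the weights $c$ correspond to $P_N$. The spectral measure of $(x_k)$ is that of $(u_k)$ multiplied by

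$$\frac{(1-\beta)^2}{|1-\beta e^{i\theta}|^2}=\frac{1-q}{1-q\xi^2},\qquad q=\frac{4\beta}{(1+\beta)^2}<1.$$

Consequently,

$$V_N=(1-q)\sum_{m\ge0}q^m\,\|\xi^mP_N\|_0^2.\tag{10}$$

We show that each of these norms decreases with $N$.

Consider the Markov chain on $\{1,2,\dots\}$ that moves from $k$ to $k+1$ with probability $w_k/\pi_k$, and to $k-1$ otherwise. Suppose $F=\mathbb E\,Q_{Y_0}$ for a bounded random starting point $Y_0$ of fixed parity. By (3), $\xi^mF=\mathbb E\,Q_{Y_m}$. If $Y'$ is an independent copy of the chain $Y$, then (6) gives

$$\|\xi^mF\|_0^2=\mathbb E\,B_{\max(Y_m,Y_m')}.$$

By (3) and (4), $\xi P_N=\mathbb E\,Q_{Y_0}$ for some $Y_0\in I_{N+1}$. By (5), $P_{N+1}=\mathbb E\,Q_{Z_0}$, where $Z_0$ equals $Y_0$ with probability $L_N/L_{N+1}$ and $N+1$ otherwise. Thus $Z_0\ge Y_0$, and the two have the same parity.

Run the two chains independently until they meet, and together afterwards. Their difference is even and changes by at most two per step, so $Z_m\ge Y_m$ for all $m$. As $B_k$ is decreasing,

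$$\|\xi^mP_{N+1}\|_0\le\|\xi^{m+1}P_N\|_0<\|\xi^mP_N\|_0.\tag{11}$$

With (10), this proves the first claim.

For the second, note that $1\le\xi^{2m}+m(1-\xi^2)$ on $[-1,1]$. Using (10), (11) and $P_1=1$,

$$V_N\le\|P_N\|_0^2\le\|\xi^mP_N\|_0^2+m\|P_N\|_1^2\le\|\xi^m\|_0^2+m\|P_N\|_1^2.$$

The bound on the density gives $\|\xi^m\|_0^2\le\sigma^2\binom{2m}m4^{-m}\le\sigma^2/\sqrt{\pi m}$. Comparing $c$ with $b$ in (2) gives $\|P_N\|_1^2\le\sigma^2\|Db\|^2/4$. Choose $m=\lceil N^2/4\rceil\le(N+1)(N+2)/4$. By (9),

$$V_N\le\Big(\frac2{\sqrt\pi}+\frac34\Big)\frac{\sigma^2}N\le\frac{2\sigma^2}N.\qquad∎$$

### 3.4 Long windows

So far, errors were measured in Euclidean norm. For long windows, the factor $6/5$ appears in every direction, hence for every quadratic loss.

**Theorem 3.5.** *Suppose the residuals are a nonzero multiple of the increments of a stationary sequence with a continuous, positive spectral density $S$. Then $\max_i|c_i-b_i|=o(1/N)$. If moreover $\Sigma=\sum_{j\in\mathbb Z}\operatorname{Cov}(x_0,x_j)$ converges absolutely, then*

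$$N\operatorname{Cov}\Big(\sum_{i=1}^Nc_ix_i\Big)\longrightarrow\frac65\,\Sigma.$$

For uniform averaging, the corresponding limit is $\Sigma$.

*Proof.* Up to a factor, $K=D^TTD$, where $T$ is the Toeplitz matrix of $S$ of size $N+1$. Let $\delta=c-b$. Since $\mathbf 1^T\delta=0$, we have $\delta^TKc=0$, and also $(D\delta)^TDb=0$ by (9). Hence

$$(\min S)\,\|D\delta\|^2\le(D\delta)^TT\,D\delta=-(D\delta)^T\big(T-S(0)I\big)Db.$$

For each $\eta>0$ there is $C_\eta$ such that $|S(\theta)-S(0)|\le\eta+C_\eta|1-e^{i\theta}|$. By Parseval's identity,

$$(\min S)\,\|D\delta\|\le\eta\|Db\|+C_\eta\|D^2b\|.$$

Here $\|Db\|=O(N^{-3/2})$. The vector $D^2b$ has two entries of size $O(N^{-2})$ and $N$ entries of size $O(N^{-3})$. Therefore $\|D\delta\|=o(N^{-3/2})$, and $\|\delta\|_\infty\le\sqrt N\,\|D\delta\|=o(1/N)$.

It follows that, for each fixed $j$,

$$N\sum_ic_ic_{i+j}\to\int_0^136s^2(1-s)^2\,ds=\frac65.$$

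These numbers are bounded in absolute value by $N\|c\|^2=O(1)$. Multiplying by $\operatorname{Cov}(x_0,x_j)$ and summing over $j$ gives the result by dominated convergence. ∎

**Removing the factor 6/5.** Let $\beta=0$ and $N\ge3$. Let $z=K^{-1}\mathbf 1$. Let $z'$ solve the same system for the inner window $r_2,\dots,r_{N-1}$, padded with a zero at each end. By (2) and (4), these vectors correspond to $L_NP_N/4$ and $L_{N-2}P_{N-2}/4$, whose difference is $\pi_NQ_N/4$. Thus

$$\frac{z-z'}{\mathbf 1^T(z-z')}\tag{12}$$

is exactly the BLUE, for every stationary sequence. The second system is a submatrix of the first, so no new inner product is needed.

## 4 Bounds for a Single Trajectory

We return to Algorithm 1, whose weights depend on the iterates they combine. Some condition on the dimension is necessary. For $d=1$, $N=2$ and $\beta=\lambda=0$, the output is Aitken's ratio $(x_0x_2-x_1^2)/(x_0-2x_1+x_2)$, which has infinite second moment for independent Gaussian iterates.

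Let $X=[x_{-1}-\bar x,\dots,x_N-\bar x]$, assume finite fourth moments, and define the *effective dimension*

$$d_{\rm eff}=\inf_{a\ne0}\ \frac{2\,(\mathbb E\|Xa\|^2)^2}{\operatorname{Var}\|Xa\|^2}.$$

For Gaussian iterates the ratio equals $(\operatorname{tr}C)^2/\operatorname{tr}(C^2)$, with $C=\operatorname{Cov}(Xa)$. For example, take a linear mapping $0\preceq G\preceq(1-\kappa)I$ with isotropic Gaussian noise. The eigenvalues of $C$ are within a factor $4/\kappa^2$ of each other, so $d_{\rm eff}\ge\kappa^2d/4$. If the parameters consist of $n$ independent, identically distributed blocks with arbitrary dynamics, then $d_{\rm eff}$ is proportional to $n$.

**Theorem 4.1.** *Let $0<\varepsilon\le1/5$. With probability at least $1-2(N+2)^2/(\varepsilon^2d_{\rm eff})$, for all $0\le\lambda\le\varepsilon\,\lambda_{\min}(R^TR)$ the output of Algorithm 1 satisfies*

$$\|x_{\rm extr}-\bar x\|\le\sqrt{1+\varepsilon}\,\Big(\sqrt{V_N}+2\varepsilon\,\frac{1+\beta}{1-\beta}\sqrt{V_1}\Big).\tag{13}$$

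*If $\beta=0$ and (P) holds, then on the same event*

$$\|x_{\rm extr}-\bar x\|^2\le\Big(\frac65+15\varepsilon\Big)\min_{\mathbf 1^Ta=1}\Big\|\sum_{i=1}^Na_ix_i-\bar x\Big\|^2.\tag{14}$$

The minimum in (14) is taken after seeing the trajectory, with knowledge of $\bar x$.

*Proof.* We write $\|a\|_A^2=a^TAa$.

*Concentration.* Let $W=\Gamma_{N+2}^{-1/2}X^TX\,\Gamma_{N+2}^{-1/2}$. For a unit vector $v$, the variable $v^TWv$ has mean one and variance at most $2/d_{\rm eff}$. Each off-diagonal entry of $W$ is half the difference of two such variables. Hence $\mathbb E\|W-I\|_F^2\le2(N+2)^2/d_{\rm eff}$. By Markov's inequality, with the stated probability,

$$(1-\varepsilon)\Gamma_{N+2}\preceq X^TX\preceq(1+\varepsilon)\Gamma_{N+2}.\tag{15}$$

The rest of the proof is deterministic.

*Stability of the weights.* The residuals are fixed linear combinations of the columns of $X$. So $\hat K=R^TR+\lambda I$ lies between $(1-\varepsilon)K$ and $(1+\varepsilon)^2K$. Let $s$ be the midpoint of these two factors, and let $\delta=\hat c-c$. As $\mathbf 1^T\delta=0$, we have $\delta^T\hat K\hat c=\delta^TKc=0$. Thus

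$$(1-\varepsilon)\|\delta\|_K^2\le\delta^T\hat K\delta=-\delta^T(\hat K-sK)c\le\frac{3\varepsilon+\varepsilon^2}2\,\|\delta\|_K\|c\|_K.$$

Since $\varepsilon\le1/5$, this gives $\|\delta\|_K\le2\varepsilon\|c\|_K$.

*From residuals to errors.* First let $\beta=0$, and set $H_N=L_N^{-1}\sum_{k=1}^Nw_kB_k\le B_1$. As $B_k$ decreases, the sum of $\pi_kB_k$ over $I_N$ is at most $L_NH_N$, and so is the sum over $I_{N-1}$. Let $(F,\tilde F)$ represent $\delta$, with $F=\sum_{k\in I_N}f_kQ_k$. By Lemma 3.1 and the Cauchy–Schwarz inequality,

$$\|F\|_0^2\le\Big(\sum_{k\in I_N}|f_k|\sqrt{B_k}\Big)^2\le L_NH_N\|F\|_1^2.$$

Similarly, since $\langle\tilde F,Q_k\rangle_1^2\le\|\tilde F\|_2^2\,B_k$,

$$\|\tilde F\|_1^2=\sum_{k\in I_{N-1}}\pi_k\langle\tilde F,Q_k\rangle_1^2\le L_NH_N\|\tilde F\|_2^2.$$

Adding these, and using (2) and $\|c\|_K^2=4/L_N$, we get

$$\|\delta\|_{\Gamma_N}^2\le H_N\,\|\delta\|_K^2/\|c\|_K^2\le4\varepsilon^2H_N.$$

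By (15),

$$\|x_{\rm extr}-\bar x\|\le\sqrt{1+\varepsilon}\,\|c+\delta\|_{\Gamma_N}\le\sqrt{1+\varepsilon}\,\big(\sqrt{V_N}+2\varepsilon\sqrt{H_N}\big).\tag{16}$$

For $\beta>0$, apply the bound on $\delta$ to $(u_k)$, whose spectral measure dominates that of $(x_k)$. Then (16) holds with the $H_N$ of $(u_k)$, which is at most $\mathbb E\|u_0-\bar x\|^2\le\big(\frac{1+\beta}{1-\beta}\big)^2V_1$. This proves (13).

*The case (P).* By (8), $L_k/L_N\le M_kM_{k+1}/(M_NM_{N+1})$. Summation by parts gives

$$H_N=B_N+\sum_{k=1}^{N-1}\frac{L_k}{L_N}(B_k-B_{k+1})\le B_N+\sum_{k=1}^{N-1}\frac{e_k}{M_NM_{N+1}}\le2B_N.$$

By (15), the minimum in (14) is at least $(1-\varepsilon)B_N$. With (16) and Theorem 3.3, we obtain (14) with the factor

$$\frac{1+\varepsilon}{1-\varepsilon}\Big(\sqrt{6/5}+2\sqrt2\,\varepsilon\Big)^2.$$

This function of $\varepsilon$ is convex, equals $6/5$ at $0$, and is less than $21/5$ at $1/5$. It is therefore at most $6/5+15\varepsilon$. ∎

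## 5 Examples

Table 1 evaluates (4) and (7) for $\gamma(j)=\rho^{|j|}$ and the window $N=5$ used in [15]. The last row oscillates and does not satisfy (P). There RNA does better than uniform averaging.

| $\rho$ | Population weights | RNA, $V_5$ | Uniform average | BLUE, $B_5$ |
|---|---|---|---|---|
| $1/2$ | $(14,17,18,17,14)/80$ | 0.4566 | 0.4450 | 0.4286 |
| $0$ | $(5,8,9,8,5)/35$ | 0.2114 | 0.2000 | 0.2000 |
| $-1/2$ | $(26,53,62,53,26)/220$ | 0.0805 | 0.0850 | 0.0769 |

Table 1: Mean squared errors, computed in closed form and rounded. A single iterate has error 1.

## 6 Conclusion

On a high-dimensional stationary sequence, offline RNA acts as a symmetric filter whose error decreases with the window length. Under (P), it loses at most a factor $6/5$ against the best affine combination, and this factor is sharp. The noise reduction reported in [15] therefore requires neither convergence of the iterates nor strong regularization.

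Our results concern the distance to the stationary mean. They do not address test accuracy, the transient phase of training, or the online algorithm, in which the weights feed back into the dynamics.

## Appendix A: Concavity of the Optimal Precision

Under (P), $1/B_N$ is the capacity of an interval for a Dirichlet form on $\mathbb Z$. The lemma below is then an instance of the classical strong subadditivity of capacities.

**Lemma A.1.** *Under (P), the sequence defined by $M_0=0$ and $M_N=1/B_N=\mathbf 1^T\Gamma_N^{-1}\mathbf 1$ satisfies $M_{N+1}+M_{N-1}\le2M_N$ for all $N\ge1$.*

*Proof.* Each $M_N$ depends continuously on finitely many moments of $\nu$. We may therefore assume that $\nu$ has $n<\infty$ atoms $\rho_l$, all in $(0,1)$.

Put $t=2-2\cos\theta$. The spectral density of $\rho^{|j|}$ is a positive multiple of $1/(t+s)$, where $s=(1-\rho)^2/\rho$ ranges over $(0,\infty)$. The spectral density of $\gamma$ is thus

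$$S=\sum_{l=1}^n\frac{\alpha_l}{t+s_l},\qquad\alpha_l,s_l>0.$$

As a rational function of $t$, it has a negative derivative. It has one zero between each pair of consecutive poles, and no others by degree. Partial fractions give

$$\frac1S=p_0+p_1t-\sum_{l=1}^{n-1}\frac{\alpha_l'}{t+s_l'},\qquad p_1,\alpha_l',s_l'>0.$$

Each $1/(t+s_l')$ has positive, summable Fourier coefficients in $\theta$. The Fourier coefficients of $1/S$ at indices $j\ne0$ are therefore summable and nonpositive. Call them $-J_j$.

Let $\Gamma_\infty$ be convolution by $\gamma$ on $\ell^2(\mathbb Z)$. It is bounded and invertible, and

$$\mathcal E(f):=\langle f,\Gamma_\infty^{-1}f\rangle=\frac1{S|_{\theta=0}}\sum_if_i^2+\sum_{i<j}J_{j-i}\,(f_i-f_j)^2.$$

The minimum of $\mathcal E$ over sequences equal to one on an interval of length $N$ is $M_N$. Indeed, the minimizer is $\Gamma_\infty$ applied to $\Gamma_N^{-1}\mathbf 1$ extended by zeros. Clipping to $[0,1]$ does not increase $\mathcal E$, so this minimizer takes values in $[0,1]$.

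Let $f$ and $g$ be the minimizers for $\{1,\dots,N\}$ and $\{2,\dots,N+1\}$. Then $\max(f,g)=1$ on the union of these intervals, and $\min(f,g)=1$ on their intersection. Comparing the terms of $\mathcal E$ one by one,

$$M_{N+1}+M_{N-1}\le\mathcal E(\max(f,g))+\mathcal E(\min(f,g))\le\mathcal E(f)+\mathcal E(g)=2M_N.\qquad∎$$
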